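\documentclass[10pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hto}{\overset{H}{\to}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\M}{\mathcal M(\alpha,\beta)}
\newcommand{\E}{\mathcal E}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}
\begin{frontmatter}

\title{A short proof of the relaxation theorem for optimal design
with thermal radiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the placement of two isotropic heat conductors, in
prescribed amounts, in a bounded Lipschitz domain so as to minimize the
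Dirichlet energy. The boundary condition is given by a maximal monotone graph
through the origin whose potential grows superlinearly, thermal radiation
being the model case. Kita, Matsushima and Oka showed that $H$-convergence
provides a true relaxation of this problem. A simpler proof will be given.
The homogenized solution is modified by a corrector that vanishes near the
boundary, so that the nonlinear terms cancel exactly when two variational
inequalities are added. The single estimate obtained in this way yields the
convergence of gradients, fluxes and energies. The only result quoted from
homogenization theory is the classical compactness theorem, and the states
are no longer assumed to satisfy a variational equality.
\end{abstract}

\begin{keyword}
Optimal design problem \sep Nonlinear boundary condition \sep
Thermal radiation \sep Homogenization \sep Corrector
\MSC[2020] \emph{Primary}: 80M50; \emph{Secondary}: 35J65, 35B27
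\end{keyword}

\end{frontmatter}

\section{Introduction}

The temperature of a body made of two conductors depends on how they are
arranged, and one may ask for the arrangement with the least energy. Such an
\emph{optimal design problem} usually has no solution, because finer and finer
mixtures keep lowering the energy. The remedy, due to Murat and Tartar
\cite{MT2}, is to admit the limits of these mixtures as designs. For linear
boundary conditions the enlarged problem has a minimizer, and its minimum is
the original infimum (see, e.g., \cite[Theorem 3.2.1]{A02}).

A radiating body, on the other hand, loses heat through its surface at a rate
that is nonlinear in the temperature. Kita, Matsushima and Oka \cite{KMO}
described this and other laws by maximal monotone graphs, in the manner of
\cite{B72}, and extended the relaxation theorem to that setting
\cite[Theorem 3.1]{KMO}. They extract a weak limit of the temperatures, and
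quote \cite[Theorem 1]{MT} for the convergence of the fluxes and of the local
energies. They then derive a lower bound for the total energy, and identify
the limit by the lower semicontinuity of the boundary potential. A separate
argument gives the upper bound for the energy, under the additional hypothesis
that the states satisfy a variational equality (the \emph{weak form}). We shall
replace this chain of arguments by one comparison estimate.

The devices used for this purpose are classical. The functions $z^n$ in
Lemma~\ref{L:corr} are the oscillating test functions of \cite{MT}. Cutting off
a corrector near the boundary is standard in periodic homogenization
\cite{BLP}, and cut-offs serve in $\Gamma$-convergence to match boundary values
\cite{DM}. Adding two variational inequalities is the usual proof of their
stability \cite{LS}. Variational inequalities with $G$-converging operators
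were studied in \cite{BM,At}, and linear boundary maps with such coefficients
in \cite{FKR,Ro}. More recently, Recke \cite{Re} compared exact and approximate
solutions of semilinear systems with $H$-converging coefficients. What is
offered here is a combination of these devices in which no limit has to be
taken in the nonlinear term.

\subsection{Setting of the problem}\label{S:set}
The following assumptions are in force throughout. The set $\Omega\subset\R^d$,
$d\ge1$, is a bounded Lipschitz domain, $V=H^1(\Omega)$, $f\in V^*$,
$0<\alpha<\beta$ and $0<\gamma<1$. We denote by $\M$ the set of measurable
symmetric matrix fields $A$ on $\Omega$ with
$\alpha\mathbb I\le A\le\beta\mathbb I$ a.e. Let $\boldsymbol\beta$ be a
maximal monotone graph in $\R\times\R$, possibly multi-valued, with
$0\in\boldsymbol\beta(0)$. Thus $\boldsymbol\beta=\partial j$ for a convex
lower semicontinuous function $j\colon\R\to[0,+\infty]$ with $j(0)=0$. We
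assume that
\begin{equation}\label{eq:growth}
\lim_{|s|\to+\infty}\frac{j(s)}{|s|}=+\infty.
\end{equation}
For $A\in\M$, the state equation is
\begin{equation}\label{eq:state}
\begin{cases}
-\dv(A\nabla u)=f&\text{in }\Omega,\\
-A\nabla u\cdot\nu\in\boldsymbol\beta(u)&\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\nu$ is the outer unit normal. Its Dirichlet energy is
\[
\E(A):=\int_\Omega A\nabla u\cdot\nabla u\,\d x
\]
(see Definition~\ref{D:weak} and Theorem~\ref{T:solv}). A design is a
characteristic function $\chi$ on $\Omega$, and its conductivity is
$A_\chi:=(\alpha(1-\chi)+\beta\chi)\mathbb I$. The design problem reads
\begin{equation}\label{eq:OP}
\inf_{\chi\in\mathcal{CD}}\E(A_\chi),\qquad
\mathcal{CD}:=\Big\{\chi\in L^\infty(\Omega;\{0,1\})\colon
\int_\Omega\chi\,\d x=\gamma|\Omega|\Big\}.
\end{equation}

\begin{ex}[Admissible boundary conditions]
The hypothesis in \cite[(2.1)]{KMO} is that
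$\int_{\partial\Omega}j(v)\,\d\sigma\ge\delta\|v\|_{L^2(\partial\Omega)}^2-C_0$
for some $\delta>0$ and $C_0\in\R$. Taking $v$ constant shows that it implies
\eqref{eq:growth}. Condition \eqref{eq:growth} holds for $j(s)=c|s|^r$ with
$c>0$ and $r>1$, which includes the Robin condition ($r=2$) and thermal
radiation ($r=d+2$). It also holds for the homogeneous Dirichlet condition,
where $j=+\infty$ away from $0$.
\end{ex}

\subsection{Aims and plan of the paper}
Our aim is to prove all the assertions of \cite[Theorem 3.1]{KMO} under the
assumptions of \S\ref{S:set}, without the hypothesis on the weak form. From
homogenization theory we quote only the compactness theorem
(Theorem~\ref{T:comp}), which is quoted in \cite{KMO} as well. It serves only
to extract subsequences of coefficients.

Section~\ref{S:hom} shows, directly from the definition of $H$-convergence,
that $\E$ is continuous. In Section~\ref{S:relax} we adjust the volume of a
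sequence of designs inside shrinking balls and deduce the relaxation theorem.
Section~\ref{S:con} summarizes the argument.

\section{Homogenization problem for \eqref{eq:state}}\label{S:hom}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of
$[L^2(\Omega)]^d$, and $\wto$ for weak convergence. Put
\[
J(v):=\int_{\partial\Omega}j(v)\,\d\sigma,\qquad
K:=\{v\in V\colon J(v)<+\infty\}.
\]
Since $J$ depends only on the trace,
\begin{equation}\label{eq:trace}
J(v+\varphi)=J(v)\quad\text{for all }v\in V\text{ and }\varphi\in H^1_0(\Omega).
\end{equation}

\begin{defi}[Weak solution, cf.~{\cite[Definition 2.2]{KMO}}]\label{D:weak}
A \emph{weak solution} of \eqref{eq:state} is a function $u\in K$ such that
\begin{equation}\label{eq:VI}
(A\nabla u,\nabla(v-u))+J(v)-J(u)\ge\langle f,v-u\rangle
\quad\text{for all }v\in K.
\end{equation}
\end{defi}

\subsection{Solvability of \eqref{eq:state}}
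For completeness, we first check that $\E$ is well defined.

\begin{thm}[Existence of weak solutions]\label{T:solv}
For every $A\in\M$, problem \eqref{eq:state} has a weak solution, and all its
weak solutions have the same gradient. They are bounded in $V$ uniformly in $A$.
\end{thm}

\begin{proof}
The functional
$\Phi(v):=\frac12(A\nabla v,\nabla v)+J(v)-\langle f,v\rangle$ is convex, and
it is lower semicontinuous on $V$ by Fatou's lemma. Let $\bar v$ be the mean of
$v$ over $\partial\Omega$. The Poincar\'e and trace inequalities give
$\|v\|_V\le C(\|\nabla v\|+|\bar v|)$. Hence, by Jensen's inequality,
\[
\Phi(v)\ge\frac\alpha2\|\nabla v\|^2+|\partial\Omega|\,j(\bar v)
-C\|f\|_{V^*}(\|\nabla v\|+|\bar v|),
\]
and by \eqref{eq:growth} the right-hand side tends to $+\infty$ with $\|v\|_V$.
As $\Phi(0)=0$, there is a minimizer $u\in K$. Comparing it with $u+t(v-u)$
and letting $t\to0_+$ gives \eqref{eq:VI}. Any weak solution satisfies
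$\Phi(u)\le0$ (take $v=0$), whence the uniform bound. Finally, if two weak
solutions $u_1,u_2$ are tested against each other, the sum of the inequalities
is $(A\nabla(u_1-u_2),\nabla(u_1-u_2))\le0$.
\end{proof}

The solution itself need not be unique: for $j(s)=(|s|-1)_+^2$ and $f=0$, every
constant in $[-1,1]$ is one. This does not affect $\E$.

\subsection{Homogenization theorem}

\begin{defi}[$H$-convergence, cf.~\cite{MT}]\label{D:H}
Let $A^n,A\in\M$. We write $A^n\Hto A$ if the following holds for every open
set $\omega\Subset\Omega$ and every $g\in H^{-1}(\omega)$. The solutions
$z^n,z\in H^1_0(\omega)$ of $-\dv(A^n\nabla z^n)=g=-\dv(A\nabla z)$ satisfy
\[
z^n\wto z\ \text{ in }H^1_0(\omega),\qquad
A^n\nabla z^n\wto A\nabla z\ \text{ in }[L^2(\omega)]^d.
\]
\end{defi}

\begin{thm}[Compactness; Spagnolo \cite{S68}, Murat--Tartar \cite{MT};
see also {\cite[Chapter 1]{A02}}]\label{T:comp}
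Every sequence in $\M$ has a subsequence that $H$-converges to an element
of $\M$.
\end{thm}

\begin{rmk}[Locality]\label{R:loc}
Suppose that $A^n\Hto A$ and $\hat A^n\Hto\hat A$, and that $A^n=\hat A^n$ on a
ball $\omega\Subset\Omega$ for all large $n$. Then $A=\hat A$ a.e.\ in
$\omega$. To see this well-known fact, take $z\in H^1_0(\omega)$ and
$g=-\dv(A\nabla z)$. The two sequences of solutions eventually coincide, so
both tend to $z$, and the limits of the fluxes give $A\nabla z=\hat A\nabla z$.
Now let $z$ be a coordinate function on an arbitrary smaller ball. In
particular, $H$-limits are unique, and by Theorem~\ref{T:comp} nothing is lost
by requiring them to lie in $\M$.
\end{rmk}

To measure a vector field $F\in[L^2(\Omega)]^d$ by its action on gradients,
we set
\[
|F|_*:=\sup_{y\in Y}|(F,\nabla y)|,\qquad
Y:=\Big\{y\in V\colon\int_\Omega y\,\d x=0,\ \|\nabla y\|\le1\Big\}.
\]
Then $|F|_*\le\|F\|$, and $|(F,\nabla y)|\le|F|_*\|\nabla y\|$ for all
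$y\in V$. By the theorems of Poincar\'e and Rellich, $Y$ is relatively compact
in $L^2(\Omega)$. The next lemma is linear and does not involve the boundary
condition.

\begin{lem}[Corrector with zero trace]\label{L:corr}
Let $A^n\Hto A$, $u\in V$ and $\e>0$. Then there exist
$\varphi^n\in H^1_0(\Omega)$ and $p^n,r^n\in[L^2(\Omega)]^d$ such that
\begin{gather}
A^n\nabla(u+\varphi^n)-A\nabla u=p^n+r^n,\label{eq:dec}\\
\nabla\varphi^n\wto0,\qquad p^n\wto0,\qquad|p^n|_*\to0,\qquad
\limsup_{n\to+\infty}\|r^n\|\le\e.\label{eq:prop}
\end{gather}
\end{lem}

\begin{proof}
Choose $\eta\in C_{\rm c}^\infty(\Omega)$ with $\beta\|(1-\eta)\nabla u\|\le\e$,
an open set $\omega\Subset\Omega$ containing $\operatorname{supp}\eta$, and
$z\in H^1_0(\omega)$ equal to $u$ near $\operatorname{supp}\eta$. Let $z^n$ be
given by Definition~\ref{D:H} for $g=-\dv(A\nabla z)$. Then $z^n\wto z$ in
$H^1_0(\omega)$, and
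\[
q^n:=A^n\nabla z^n-A\nabla z\wto0\ \text{ in }[L^2(\omega)]^d,\qquad
\dv q^n=0\ \text{ in }\omega.
\]
Extend $z^n-z$ and $q^n$ by zero, and put $\varphi^n:=\eta(z^n-z)$. Since
$\eta\nabla z=\eta\nabla u$, the product rule gives \eqref{eq:dec} with
\[
p^n:=\eta q^n,\qquad
r^n:=(1-\eta)(A^n-A)\nabla u+(z^n-z)A^n\nabla\eta.
\]
Clearly $\nabla\varphi^n\wto0$ and $p^n\wto0$. The first term of $r^n$ has norm
at most $\e$, and the second tends to zero strongly by Rellich's theorem.
Finally, testing $\dv q^n=0$ with $\eta y\in H^1_0(\omega)$ gives
\[
(p^n,\nabla y)=-\int_\Omega y\,q^n\cdot\nabla\eta\,\d x
\quad\text{for all }y\in V.
\]
As $q^n\cdot\nabla\eta\wto0$ in $L^2(\Omega)$, this tends to zero uniformly on
the relatively compact set $Y$. That is, $|p^n|_*\to0$.
\end{proof}

\begin{thm}[Homogenization theorem with convergence of energies]\label{T:hom}
Under the assumptions of \S\ref{S:set}, let $A^n\Hto A$. Let $u^n$ and $u$ be
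any weak solutions of \eqref{eq:state} with the coefficients $A^n$ and $A$,
respectively. Then
\[
\nabla u^n\wto\nabla u,\qquad A^n\nabla u^n\wto A\nabla u,\qquad
\E(A^n)\to\E(A).
\]
\end{thm}

\begin{proof}
Fix $\e>0$, apply Lemma~\ref{L:corr} to $u$, and put $y^n:=u^n-u-\varphi^n$ and
$F^n:=A^n\nabla u^n-A\nabla u$. Thus
\begin{equation}\label{eq:split}
\nabla(u^n-u)=\nabla\varphi^n+\nabla y^n,\qquad
F^n=p^n+(A^n\nabla y^n+r^n).
\end{equation}
By \eqref{eq:trace}, $J(u^n-y^n)=J(u)$ and $J(u+y^n)=J(u^n)$. We may therefore
take $v=u^n-y^n$ in the inequality \eqref{eq:VI} for $u^n$, and $v=u+y^n$ in
the one for $u$:
\begin{align*}
-(A^n\nabla u^n,\nabla y^n)+J(u)-J(u^n)&\ge-\langle f,y^n\rangle,\\
(A\nabla u,\nabla y^n)+J(u^n)-J(u)&\ge\langle f,y^n\rangle.
\end{align*}
In the sum, the terms with $J$ and $f$ cancel, leaving $(F^n,\nabla y^n)\le0$.
By \eqref{eq:split}, this yields
\begin{equation}\label{eq:key}
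\alpha\|\nabla y^n\|^2\le-(p^n+r^n,\nabla y^n)
\le(|p^n|_*+\|r^n\|)\|\nabla y^n\|.
\end{equation}
Hence $\limsup_n\|\nabla y^n\|\le\e/\alpha$. In each identity of
\eqref{eq:split}, the first term on the right is thus weakly null, and the norm
of the second has upper limit at most $\e/\alpha$ and $(1+\beta/\alpha)\e$,
respectively. Moreover, $|p^n|_*\to0$. The left-hand sides do not depend on
$\e$, so
\[
\nabla u^n\wto\nabla u,\qquad F^n\wto0,\qquad|F^n|_*\to0.
\]
In particular, $(\nabla u^n)$ is bounded, and
\[
\E(A^n)=(F^n,\nabla u^n)+(A\nabla u,\nabla u^n)
\to(A\nabla u,\nabla u)=\E(A).\qedhere
\]
\end{proof}

\begin{rmk}[Convergence of temperatures]
Although it is not needed below, \cite[Theorem 2.6]{KMO} follows at once from
Theorems~\ref{T:comp} and~\ref{T:hom}. By Theorem~\ref{T:solv}, a subsequence
of $(u^n)$ has a weak limit $\tilde u$ in $V$, and $\nabla\tilde u=\nabla u$.
Then $(A^n\nabla u^n,\nabla(v-u^n))\to(A\nabla\tilde u,\nabla(v-\tilde u))$ for
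all $v\in K$, and $J(\tilde u)\le\liminf_nJ(u^n)$. Hence $\tilde u$ belongs to
$K$ and satisfies \eqref{eq:VI}.
\end{rmk}

\section{Relaxation problem for \eqref{eq:OP}}\label{S:relax}

We say that a sequence of characteristic functions $(\chi^n)$ \emph{generates}
the pair $(\theta,A)$ if $\chi^n\to\theta$ weakly-$*$ in $L^\infty(\Omega)$ and
$A_{\chi^n}\Hto A$. As in \cite{KMO}, the relaxed design domain
$\mathcal{RD}$ consists of the pairs $(\theta,A)$ that are generated by some
sequence and satisfy $\int_\Omega\theta\,\d x=\gamma|\Omega|$. The relaxation
problem is
\begin{equation}\label{eq:RP}
\inf_{(\theta,A)\in\mathcal{RD}}\E(A).
\end{equation}

\subsection{Adjustment of the volume}
A generating sequence has the right volume only in the limit. In \cite{KMO} it
is replaced by a sequence of exact volume, but no construction is given that
keeps the limit unchanged. We make the change near a single point, so that
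Remark~\ref{R:loc} applies.

\begin{lem}[Generating sequences of exact volume]\label{L:vol}
Every $(\theta,A)\in\mathcal{RD}$ is generated by a sequence in $\mathcal{CD}$.
\end{lem}

\begin{proof}
Let $(\chi^n)$ generate $(\theta,A)$. Passing to a subsequence, we may assume
that $\int_\Omega\chi^n\,\d x-\gamma|\Omega|$ does not change sign. Suppose
first that it is nonnegative. Let $x_0\in\overline\Omega$ be a point in the
support of the nonzero measure $\theta\,\d x$, and put
$B_\rho:=\{x\colon|x-x_0|<\rho\}$. By the intermediate value theorem, there is
$\rho_n\ge0$ such that
$\hat\chi^n:=\chi^n\mathbf 1_{\Omega\setminus B_{\rho_n}}\in\mathcal{CD}$. For
each fixed $\rho>0$,
\[
\int_{\Omega\setminus B_\rho}\chi^n\,\d x\to
\int_{\Omega\setminus B_\rho}\theta\,\d x<\gamma|\Omega|,
\]
so $\rho_n<\rho$ for large $n$. Hence $\rho_n\to0$. For the other sign, apply
this construction to $1-\chi^n$, $1-\theta$ and $1-\gamma$, and subtract the
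result from $1$.

In both cases, $\hat\chi^n\in\mathcal{CD}$ equals $\chi^n$ outside
$B_{\rho_n}$, so $\hat\chi^n\to\theta$ weakly-$*$. By Theorem~\ref{T:comp},
$A_{\hat\chi^n}\Hto\hat A$ along a subsequence. By Remark~\ref{R:loc},
$\hat A=A$ a.e.\ on every ball $\omega\Subset\Omega\setminus\{x_0\}$, and
therefore a.e.\ in $\Omega$.
\end{proof}

\subsection{Existence theorem for minimizers}
The direct method now applies as in the linear case \cite{MT2,A02}.

\begin{thm}[Relaxation theorem, cf.~{\cite[Theorem 3.1]{KMO}}]\label{T:main}
Under the assumptions of \S\ref{S:set}, the following statements hold.
\begin{itemize}
\item[{\rm(i)}] Problem \eqref{eq:RP} has a minimizer, and
\[
\inf_{\chi\in\mathcal{CD}}\E(A_\chi)=\min_{(\theta,A)\in\mathcal{RD}}\E(A).
\]
\item[{\rm(ii)}] Every minimizing sequence for \eqref{eq:OP} has a subsequence
that generates a minimizer of \eqref{eq:RP}.
\item[{\rm(iii)}] Every minimizer of \eqref{eq:RP} is generated by a minimizing
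sequence for \eqref{eq:OP}.
\end{itemize}
\end{thm}

\begin{proof}
Let $m\in[0,+\infty)$ be the infimum in \eqref{eq:OP}. By Lemma~\ref{L:vol},
any $(\theta,A)\in\mathcal{RD}$ is generated by a sequence $(\hat\chi^n)$ in
$\mathcal{CD}$. Theorem~\ref{T:hom} then gives
\begin{equation}\label{eq:lower}
\E(A)=\lim_{n\to+\infty}\E(A_{\hat\chi^n})\ge m.
\end{equation}
Next, take any minimizing sequence for \eqref{eq:OP}. By weak-$*$ compactness
and Theorem~\ref{T:comp}, a subsequence generates a pair $(\theta^*,A^*)$. This
pair belongs to $\mathcal{RD}$, because the volume passes to weak-$*$ limits,
and $\E(A^*)=m$ by Theorem~\ref{T:hom}. Together with \eqref{eq:lower}, this
proves (i) and (ii). Finally, if $(\theta,A)$ is a minimizer of \eqref{eq:RP},
then $\E(A)=m$. So the sequence in \eqref{eq:lower} is minimizing, which
proves (iii).
\end{proof}

\begin{rmk}[Partly insulated boundaries]
Apart from the definition of a weak solution, the proof of
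Theorem~\ref{T:hom} uses nothing about $J$ except \eqref{eq:trace}. Hence
Theorems~\ref{T:hom} and~\ref{T:main} also hold for
$J(v)=\int_\Gamma j(v)\,\d\sigma$, where $\Gamma\subset\partial\Omega$ has
positive surface measure. One only has to take the mean $\bar v$ over $\Gamma$
in the proof of Theorem~\ref{T:solv}. This covers the partly insulated
radiators computed in \cite[Section 6]{KMO}.
\end{rmk}

\section{Conclusion}\label{S:con}
We reproved the relaxation theorem of \cite{KMO} on bounded Lipschitz domains,
for every maximal monotone boundary law through the origin with a superlinear
potential. The proof rests on two observations.
\begin{itemize}
\item A corrector with zero trace leaves the boundary potential unchanged. The
nonlinear terms therefore cancel, and the linear estimate \eqref{eq:key} gives
the convergence of gradients, fluxes and energies together. Neither the weak
form nor separate upper and lower bounds for the energy are needed.
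\item The volume constraint can be restored inside balls that shrink to a
point, which does not alter the $H$-limit.
\end{itemize}

\end{document}
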